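# The Decay of Frustration under Noisy Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $N$ users who choose among wireless nodes by exponential learning, with throughput readings perturbed by white noise of intensity $\eta$. We find the leading asymptotics of their frustration, constants included, for any fixed set of nodes. For fixed $\eta$ the result covers all times $1\ll t\ll N^2$. With identical nodes, frustration decays like $(\eta^2/t)^{1/4}$, although the users' own randomization contributes only $O(t^{-1/2})$. Unequal nodes add a term of order $N\eta^2/t$. Neither term can be reduced by tuning the learning rate. Some noise is nevertheless useful: with identical nodes and horizon $t$, the best noise level is of order $t^{-1/6}$, and it brings frustration down to order $t^{-1/3}$.**

## I. Introduction

Users who compete for a few resources have two things to learn. They must find the right average load for each resource, and they must settle who goes where. Payoffs guide them in the first task, but identical users who receive identical information cannot begin the second. Errors in their readings break this symmetry. The same errors then keep moving users who had already found a place.

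Mertikopoulos and Moustakas [1] study such a situation, in which wireless users keep noisy scores of several nodes. They measure the distance from a balanced allocation by the *frustration* $R$, introduced for noiseless learning in [2], and their simulations show it vanishing at every noise level tried. Their theorems concern dominated strategies, where noise only delays learning. Later work established the stability of strict equilibria [3], [4], and Cauvin, Legacci and Mertikopoulos [5] showed that noise drives each player close to a pure strategy in finite time. These results describe the long run of a fixed game. They give no rate for the frustration of a large population.

The two tasks above have been distinguished in market entry games by Duffy and Hopkins [6], and Perepelitsa [7] estimated their time scales from a mean-field equation. It has also been observed in minority games that randomness can improve coordination [8], [9]. Frustration, however, measures load errors on the scale $\sqrt N$, which a mean-field equation does not resolve. Once learning is under way, the random errors are even smaller than that.

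We therefore ask: *how frustrated are the users at time $t$, and how much noise would they choose to have?* We answer with an explicit formula. For three identical nodes and fixed $\eta$, for instance, it reads
$$\mathbb E R(t)\sim\frac34\Big(\frac{\eta^2}{\pi t}\Big)^{1/4},\qquad 1\ll t\ll N^2 .$$
One ingredient of the exponent is classical. The current of Brownian particles across a point has variance proportional to the square root of the elapsed time, as in the work of Harris [10] and in Swanson's theorems on Brownian quantiles [11], [12]. Here the particles interact, the boundaries they cross move in response to the current, and this response weakens as time passes. Most of the proof is spent controlling these effects jointly in $N$, $\eta$ and $t$.

*Outline:* Section II presents the model and the formula. Section III collects estimates on the logit map and on averages over users. In Section IV we show that the load responds linearly to the current between nodes. The main results are proved in Section V.

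*Notation and Conventions:* Users are indexed by $i$ and nodes by $\alpha,\beta,\gamma$. The standard basis of $\mathbb R^B$ is $(e_\beta)$, and $\Pi$ is the orthogonal projection onto $H=\{\theta:\sum_\beta\theta_\beta=0\}$. We write $\operatorname{osc}\theta=\max_\beta\theta_\beta-\min_\beta\theta_\beta$ and $\Lambda_\beta(z)=e^{z_\beta}/\sum_\gamma e^{z_\gamma}$. The vector $G$ is standard Gaussian, and $P_r\varphi(z)=\mathbb E\varphi(z+\sqrt rG)$. The $L^m$ norm is $\|\cdot\|_m$, with $m\ge2$ arbitrary, and $\omega>0$ is an arbitrarily small fixed exponent. Constants $C,c>0$ depend only on the nodes and on such exponents. All $o(\cdot)$ bounds are deterministic and uniform in auxiliary variables. Standard stochastic calculus is used as in [13].

## II. The System Model

Fix $B\ge2$ nodes with strengths $y_\beta>0$, where $\sum_\beta y_\beta=1$. Each of the $N_\beta$ users at node $\beta$ receives throughput $Ny_\beta/N_\beta$, so the balanced throughput is $1$, as in the simulations of [1]. Against a mixed profile $x$, node $\beta$ is worth
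$$u_{i\beta}(x)=Ny_\beta\,\mathbb E_x\frac1{1+n_{i\beta}}\tag{1}$$
to user $i$, where $n_{i\beta}$ counts the other users at $\beta$. Learning follows equations (13)–(14) of [1]:
$$dU_i=u_i(X)\,dt+\eta\,dW_i,\qquad X_i=\Lambda(U_i),\qquad U_i(0)=0,\tag{2}$$
where the $W_i$ are independent standard Brownian motions in $\mathbb R^B$. At time $t$ the users draw their nodes independently from the $X_i(t)$, and their frustration is
$$R(t)=\frac1{N(B-1)}\sum_\beta\frac{(N_\beta-Ny_\beta)^2}{y_\beta}.\tag{3}$$
If the nodes are identical and $\eta=0$, everyone mixes uniformly forever, and $\mathbb ER(t)=1$.

All limits are taken along an arbitrary sequence of triples $(N,\eta,t)$ with
$$\bar\eta^{\,2}\ll t\ll N^2/\bar\eta^{\,2},\qquad\bar\eta=\max(\eta,1/\eta).\tag{4}$$
Put
$$\sigma=\eta\sqrt t,\qquad\rho=\frac\eta{\sqrt t},\qquad\delta=\frac1{N\rho},\qquad\nu=\frac{\rho^{1/4}}{\sqrt N}=\delta^{1/2}\rho^{3/4}.\tag{5}$$
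Then (4) says that $\rho$, $\delta$, $1/\sigma$ and $\sigma/N$ tend to zero. We assume that they are as small as needed. In particular, $N^{-1/2}\le\sqrt\rho$ and $\nu\ge N^{-3/4}$.

The constants in our formula come from a Gaussian choice problem. Let $\bar f_\beta(\theta)$ be the probability that $\beta$ is the largest coordinate of $\theta+G$. The function $\mathbb E\max_\beta(\theta_\beta+G_\beta)-y\cdot\theta$ has gradient $\bar f-y$, and it is strictly convex and coercive on $H$. Hence there is a unique $q$ with
$$\bar f(q)=y,\qquad y\cdot q=0.$$
We have $q=0$ exactly when the nodes are identical. Set $\iota=0$ in that case and $\iota=1$ otherwise.

The Jacobian $A=\nabla\bar f(q)$ is symmetric with zero row sums. If $\phi$ and $\Phi$ are the normal density and distribution function, then
$$A_{\beta\gamma}=-\int\phi(x-q_\beta)\,\phi(x-q_\gamma)\prod_{\alpha\ne\beta,\gamma}\Phi(x-q_\alpha)\,dx<0\qquad(\beta\ne\gamma).\tag{6}$$
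Let $D=\operatorname{diag}(1/y_\beta)$. On $H$, the matrix $AD$ has positive eigenvalues $\kappa_1,\dots,\kappa_{B-1}$, with eigenvectors $b_k$ satisfying $b_k^\top Db_l=\mathbf 1_{k=l}$. For identical nodes, integration by parts shows that every $\kappa_k$ equals $\kappa=\frac B{B-1}\mathbb E\max_\beta G_\beta$.

Finally, define
$$\Psi(a)=\frac12+\sum_{n\ge1}\Big(\frac a{n+a}\Big)^2,\qquad a_k=\Big(\frac{\kappa_k}{\eta^3\sqrt t}\Big)^{1/2},\qquad v_k=\sqrt{\kappa_k}\,\Big(\frac{\eta^2}t\Big)^{1/4}\Psi(a_k).\tag{7}$$
We will prove that $\mathbb ER(t)$ is asymptotic to
$$\widehat R=\frac1{B-1}\Big[\frac{N\eta^2}{4t}\sum_\beta y_\beta q_\beta^2+\sum_{k=1}^{B-1}v_k\Big].\tag{8}$$

Informally, the scores at time $t$ are spread over a distance $\sigma$, so correcting an imbalance takes a time of order $\sigma$. Meanwhile each score diffuses by $\eta\sqrt\sigma$, and a fraction $\eta/\sqrt\sigma=(\eta^2/t)^{1/4}$ of the users changes node. These uncorrected moves explain the second term of (8). The first term appears because a strong node must stay underloaded for its lead in score to keep up with the growing spread.

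## III. Preliminaries

### A. The Smoothed Logit Map

Let $f(z)=\Lambda(\sigma z)$, $f_r=P_rf$ and $w(r)=\sigma^{-1}+\sqrt r$. Put
$$\chi_\ell(z)=\exp\Big(-\min_{\beta\ne\gamma}|z_\beta-z_\gamma|/\ell\Big),$$
so that $\chi_\ell(z+z')\le e^{2|z'|/\ell}\chi_\ell(z)$. A smooth function $\varphi$ is a *layer of width $\ell$* if $|\nabla^n\varphi|\le\ell^{-n-1}\chi_\ell$ for $n=0,1,2$.

**Lemma 1:** For each $n\ge1$, $|\nabla^nf_r|\le Cw(r)^{-n}\chi_{w(r)}$. If $\varphi$ is a layer of width $\ell$, then $P_r\varphi$ is $C$ times a layer of width $\ell+\sqrt r$.

*Proof:* Every derivative of $\Lambda$ is a polynomial in $\Lambda$ that vanishes at the vertices of the simplex. Thus $|\nabla^nf|\le C\sigma^n\chi_{1/\sigma}$, and convolution gives the first claim for $\sqrt r\le1/\sigma$. For larger $r$, write
$$\nabla^nf_r(z)=r^{-n/2}\,\mathbb E\big[h_n(G)\big(f(z+\sqrt rG)-f(z)\big)\big],$$
where $h_n$ is a Hermite tensor. It remains to note that $|f(z+z')-f(z)|\le Ce^{2|z'|/\ell}\chi_\ell(z)$ for all $\ell\ge1/\sigma$. This is trivial if $2|z'|$ exceeds the smallest gap between coordinates of $z$. Otherwise both values are that close to the same vertex.

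For the second claim, differentiate $\varphi$ if $\sqrt r\le\ell$. If $\sqrt r>\ell$, use $|\nabla^nP_r\varphi|\le Cr^{-n/2}P_{2r}|\varphi|$. A one-dimensional convolution for each pair of nodes gives $P_{2r}\chi_\ell\le C\ell r^{-1/2}\chi_{\ell+\sqrt r}$. ∎

**Lemma 2:** Let $c_1=\min_\beta y_\beta/(4B)$. There are constants $K$ and $c_0\in(0,c_1]$ such that the following hold for $s\in[0,1]$.

(a) At a largest coordinate $\beta$ of $\theta$, $f_{s,\beta}(\theta)\ge1/B$. If $\operatorname{osc}\theta\ge Kw(s)$, then $f_{s,\gamma}(\theta)\le c_1$ at a smallest coordinate $\gamma$.

(b) If $\operatorname{osc}\theta\le Kw(s)$, then $f_{s,\beta}(\theta)\ge3c_0$ and $\partial_\gamma f_{s,\beta}(\theta)\le-c_0/w(s)$ for all $\beta\ne\gamma$.

(c) There is a unique $\theta^*(s)\in H$ with $f_s(\theta^*(s))=y$. It satisfies $\operatorname{osc}\theta^*(s)\le\iota Kw(s)$ and $|\dot\theta^*(s)|\le C\iota/\sqrt s$.

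(d) If $s\ge1/4$ and $\theta=\theta^*(s)+o(1)$, then $\theta=\sqrt s\,\Pi q+o(1)$ and
$$\nabla f_s(\theta)=\frac A{\sqrt s}+o(1),\qquad\partial_sf_s(\theta)=-\frac{Aq}{2s}+o(1).\tag{9}$$

*Proof:* Let $\Gamma$ have independent Gumbel coordinates, and put $\lambda=1/(\sigma w(s))\in(0,1]$. By the Gumbel representation of the logit map, $f_{s,\beta}(\theta)$ is the probability that $\beta$ is the largest coordinate of $\theta/w(s)+\lambda\Gamma+(1-\lambda)G$. The noise coordinates are i.i.d. Uniformly in $\lambda$, they are tight and their density is bounded below on compact sets. This gives (a) and, through the analogue of (6), also (b).

Existence and uniqueness in (c) follow as for $q$, and symmetry gives $\theta^*=0$ when $\iota=0$. The bound on $\theta^*$ follows from (a). The bound on $\dot\theta^*$ follows from $\nabla f_s\,\dot\theta^*=-\frac12\Delta f_s$, part (b) and Lemma 1. For (d), note that $f_s(\theta)\to\bar f(\theta/\sqrt s)$ with all derivatives, locally uniformly for $s>0$, as $\sigma\to\infty$. ∎

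### B. Common and Private Parts of the Scores

Rescale time to $s\in[0,1]$ and let $Z_i(s)=U_i(st)/\sigma$. With rescaled Brownian motions, still called $W_i$, we have $dZ_i=\rho^{-1}u_i\,ds+dW_i$ and $X_i=f(Z_i)$. Put
$$p=\frac1N\sum_iX_i,\qquad\xi=p-y.$$

If $n$ is a sum of independent Bernoulli variables with mean $\bar n$, then
$$\frac1{1+\bar n}\le\mathbb E\frac1{1+n}=\int_0^1\mathbb Ex^n\,dx\le\int_0^1e^{-\bar n(1-x)}dx\le\frac1{\bar n}.$$
Hence $|u_{i\beta}-y_\beta/p_\beta|\le C/N$ whenever $p_\beta\ge c_0$. With division taken by coordinates, define
$$\Theta(s)=-\frac1\rho\int_0^{s\wedge T}\Pi\frac\xi p\,dr,\qquad\varepsilon_i=\frac{u_i-y/p}\rho\,\mathbf 1_{s<T},\qquad V_i(s)=W_i(s)+\int_0^s\varepsilon_i\,dr.\tag{10}$$
Here $T$ is the first $s\le1$ at which $\min_\beta p_\beta\le c_0$ or $\operatorname{osc}\Theta\ge Kw(s)$, and $T=\infty$ if there is none.

Thus $|\varepsilon_i|\le C\delta$, and $\Theta$ stays in the compact set $\mathcal K=\{\theta\in H:\operatorname{osc}\theta\le2K\}$. Up to time $T$, we have $\Pi Z_i=\Theta+\Pi V_i$, and therefore
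$$p(s)=F_s(\Theta(s)),\qquad F_s(\theta):=\frac1N\sum_if(\theta+V_i(s)).$$

### C. Averages over Users

The $V_i$ are dependent, but their small drifts cannot crowd them into a thin slab. Call a random variable *negligible* if each of its moments is $O(N^{-n})$ for every $n$, uniformly in auxiliary variables. Write $Y\lesssim b$ if $Y\le Cb$ up to a negligible term.

**Lemma 3:** For $r\in(0,1]$ and $1/\sigma\le\ell\le4$,
$$\sup_\theta\frac1N\sum_i\chi_\ell(\theta+V_i(r))\lesssim r^{-1/2}\ell^{1-\omega}.$$

*Proof:* Fix $\beta\ne\gamma$ and cut $\mathbb R$ into intervals $I_j$ of length $\ell\sqrt r$. Let $\pi_j\le\ell$ be the probability that $W_{1\beta}(r)-W_{1\gamma}(r)\in I_j$.

Given $n$ distinct users, Girsanov's theorem provides a measure $\mathbb P'$ under which their $V_i$ are independent Brownian motions. The $L^{1/\omega}(\mathbb P')$ norm of $d\mathbb P/d\mathbb P'$ is at most $e^{Cn\delta^2}\le2^n$. By Hölder's inequality and a union bound, the probability that $V_{i\beta}(r)-V_{i\gamma}(r)\in I_j$ for at least $n$ users is at most $(2eN\pi_j^{1-\omega}/n)^n$.

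Take $n=\lceil2e^2N\ell^{1-\omega}\rceil\ge N^\omega$. The last bound is then at most $e^{-n}\pi_j/\ell$, and its sum over $j$ is at most $Ne^{-N^\omega}$. Outside these events, summing a geometric series for each pair of nodes bounds the supremum by $Cr^{-1/2}n/N$. On these events the supremum is at most $1$. ∎

For a deterministic integrand $g(r,z)$, write
$$M[g](\theta)=\frac1N\sum_i\int_0^1g(r,\theta+V_i)\,dW_i,\qquad L[g](\theta)=\frac1N\sum_i\int_0^1g(r,\theta+V_i)\,\varepsilon_i\,dr.\tag{11}$$

**Lemma 4:** Suppose that $|g(r,\cdot)|\le a(r)\chi_{\ell(r)}$, where $a\le N^C$ and $1/\sigma\le\ell\le4$. Then
$$\sup_\theta|L[g](\theta)|\lesssim\delta\int_0^1a\,\ell^{1-\omega}\frac{dr}{\sqrt r},\tag{12}$$
$$\|M[g](\theta)\|_m^2\le\frac CN\int_0^1a^2\ell^{1-\omega}\frac{dr}{\sqrt r}.\tag{13}$$
If also $|\nabla g|\le a\chi_\ell/\ell_0$ for a number $\ell_0\le1$, then (13) holds for $\sup_{\mathcal K}|M[g]|$ with an extra factor $\ell_0^{-\omega}$.

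*Proof:* Both bounds follow from Lemma 3 and Minkowski's inequality, preceded in the second case by the Burkholder–Davis–Gundy inequality. Under the extra hypothesis, $M[g](\theta)-M[g](\theta')$ obeys (13) with a factor $|\theta-\theta'|^2/\ell_0^2$. Apply Kolmogorov's criterion on each of the $O(\ell_0^{-B})$ cubes of side $\ell_0$ that cover $\mathcal K$. Then add the $m$-th moments, with $m$ large. ∎

Itô's formula, applied to $r\mapsto f_{s-r}(\theta+V_i(r))$, gives
$$F_s=f_s+M_s+L_s,\tag{14}$$
where $M_s$ and $L_s$ are the integrals (11) of $g=\mathbf 1_{r<s}\nabla f_{s-r}$. Let $\mu=9/20$. Let $\mathcal M(s_0)$ be the $\mu$-Hölder norm of $M$ on $[s_0,1]\times\mathcal K$, supremum included, for the distance $d=|\theta-\theta'|+|s-s'|^{1/2}$.

**Lemma 5:** We have
$$\|\mathcal M(s_0)\|_m\le CN^{-1/2}s_0^{-1/4}.\tag{15}$$
The event $\Omega=\{\sup_{[0,1]\times\mathcal K}|M|\le N^{-1/4}\}$ fails with probability $O(N^{-n})$ for every $n$. Always $|L_s|\le C\delta$, and for $s,s'\ge1/4$,
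$$\sup_\theta|\nabla L_s|\lesssim\delta,\qquad\sup_\theta|L_s-L_{s'}|\lesssim\delta|s-s'|^{3/4}.\tag{16}$$

*Proof:* Let $s'\le s$. For $r\le s'-d^2$, Lemma 1 and the heat equation bound the difference between the integrands of $M_s(\theta)$ and $M_{s'}(\theta')$ by $Cd\,w^{-2}\chi_{2w}$, where $w=w(s'-r)$. For the remaining $r$, treat the two integrands separately. By (13), $N\|M_s(\theta)-M_{s'}(\theta')\|_m^2$ is bounded by a sum of terms
$$C\int_0^{\bar s}(\bar s-r)^{-(1+\omega)/2}\min\Big(1,\frac{d^2}{\bar s-r}\Big)\frac{dr}{\sqrt r}\le Cd^{2\mu'}s_0^{-1/2},\qquad\bar s\in\{s,s'\},$$
where $\mu<\mu'<(1-\omega)/2$. Likewise $N\|M_s(\theta)\|_m^2\le Cs_0^{-1/2}$. Kolmogorov's criterion now gives (15).

On all of $[0,1]\times\mathcal K$, the cruder bound $|\nabla^nf_r|\le Cw(r)^{-n}$ gives $\|M_s(\theta)\|_m^2\le CN^{-1}\log N$. It also bounds increments by $CN^3d$ in $L^m$. The claim about $\Omega$ follows from Markov's inequality on a grid of polynomial size, with Kolmogorov's criterion between grid points. The same crude bound gives $|L_s|\le C\delta$.

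Finally, (12) bounds the two quantities in (16) by $C\delta$ times integrals against $dr/\sqrt r$. The integrands are $(s-r)^{-(1+\omega)/2}$ and, with the same splitting as above, $(\bar s-r)^{-\omega/2}\min(1,|s-s'|/(\bar s-r))$. These integrals are $O(1)$ and $O(|s-s'|^{3/4})$ respectively. ∎

**Lemma 6:** If $\varphi$ is a layer of width $\ell\in[1/\sigma,2]$ and $s\ge1/4$, then
$$\mathbb E\sup_{\theta\in\mathcal K}\Big|\frac1N\sum_i\varphi(\theta+V_i(s))-P_s\varphi(\theta)\Big|\le C\big(\delta+N^{-1/2}\ell^{-1/2-\omega}\big).\tag{17}$$

*Proof:* As in (14), the difference equals $M[g]+L[g]$ with $g=\mathbf 1_{r<s}\nabla P_{s-r}\varphi$. By Lemma 1, we may apply Lemma 4 with $\ell(r)=\ell+\sqrt{s-r}$, $a(r)=C\ell(r)^{-2}$ and $\ell_0=\ell/2$. ∎

## IV. The Dynamics of the Load

We first show that the common score tracks $\theta^*$. Let $\tilde\Theta=\Theta-\theta^*$.

**Lemma 7:** On $\Omega$, we have $T=\infty$ and $|\tilde\Theta(s)|+|\xi(s)|=o(1)$ for $s\ge1/4$. Moreover, for $s\ge1/4$,
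$$\|\tilde\Theta(s)\|_m+\|\xi(s)\|_m\le C(\iota\rho+N^{-1/2}+\delta).\tag{18}$$

*Proof:* On $\Omega$ we have $|F_s-f_s|\le c_0$ throughout $\mathcal K$. Suppose that $T\le1$. Lemma 2(b) gives $p_\beta(T)\ge2c_0$ for all $\beta$, so $\operatorname{osc}\Theta(T)=Kw(T)$. Let $\beta$ and $\gamma$ be largest and smallest coordinates of $\Theta(T)$. By Lemma 2(a),
$$y_\beta/p_\beta\le4B/3<2B\le y_\gamma/p_\gamma .$$
So $\Theta_\beta-\Theta_\gamma$ has a negative left derivative at $T$. Since $w$ increases, this contradicts the definition of $T$.

Now let $\beta$ and $\gamma$ be largest and smallest coordinates of $\tilde\Theta(s)$. The rows of $\nabla f_s$ sum to zero. Integrating Lemma 2(b) along the segment from $\theta^*$ to $\Theta$ therefore gives
$$f_{s,\beta}(\Theta)\ge y_\beta+c\operatorname{osc}\tilde\Theta,\qquad f_{s,\gamma}(\Theta)\le y_\gamma-c\operatorname{osc}\tilde\Theta.$$
By (10) and Lemma 2(c), for almost every $s$,
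$$\rho\,\frac d{ds}\operatorname{osc}\tilde\Theta\le-c\operatorname{osc}\tilde\Theta+C\Big(\sup_{\mathcal K}|M_s|+\delta+\frac{\iota\rho}{\sqrt s}\Big).$$
Apply Gronwall's lemma, starting from $|\tilde\Theta(0)|\le C\iota$. The definition of $\Omega$ gives the pathwise bound on $\tilde\Theta$, and (15) gives the moment bound. Both pass to $\xi=F_s(\Theta)-f_s(\theta^*)$. ∎

From now on pathwise statements refer to $\Omega$. All variables below have polynomially bounded moments, so the complement of $\Omega$ contributes only negligible terms.

We need accuracy $o(\iota\rho+\nu)$, which is finer than (18). Let $h=\rho^{9/10}$, and let $J_s=AD/(\rho\sqrt s)$, acting on $H$. Define
$$\Delta M_s(x)=(M_s-M_{s-x})(\Theta(s-x)).$$

**Lemma 8:** For $s\in[1/3,1]$,
$$\xi(s)=-\frac\rho{2\sqrt s}D^{-1}q+\int_0^hJ_se^{-J_sx}\Delta M_s(x)\,dx+\mathrm{err},\tag{19}$$
where $\|\mathrm{err}\|_m=o(1)\big(\iota\rho+\nu+\sup_{[s-h,s]}\|\xi\|_m\big)$.

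*Proof:* Put $Y(x)=\xi(s)-\xi(s-x)+J_s\int_{s-x}^s\xi$. Integration by parts gives the identity
$$\xi(s)=\int_0^hJ_se^{-J_sx}Y(x)\,dx+e^{-J_sh}\Big(\xi(s)+J_s\int_{s-h}^s\xi\Big).\tag{20}$$
The last term can be absorbed in the error, because $h/\rho\to\infty$. To evaluate $Y$, let $I=\rho^{-1}\int_{s-x}^s|\xi|$ and split
$$\xi(s)-\xi(s-x)=\big[F_s(\Theta(s))-F_s(\Theta(s-x))\big]+(F_s-F_{s-x})(\Theta(s-x)).$$
We apply (14) to each of the two parts.

In the first part, $|\Theta(s)-\Theta(s-x)|\le CI$. By (9), (10) and Lemma 7, $f_s$ contributes $-J_s\int_{s-x}^s\xi+o(I)$. By (16), $L_s$ contributes $o(I)$ and a negligible term. With $\mathcal M=\mathcal M(1/4)$, Young's inequality bounds the contribution of $M_s$ by
$$C\mathcal MI^\mu\le I/\log N+C\mathcal M^{20/11}\log N.$$
The last term is $o(N^{-3/4})$ in $L^m$, hence $o(\nu)$.

In the second part, $M$ contributes $\Delta M_s(x)$. The contribution of $L$ is $\lesssim\delta x^{3/4}=\delta^{1/2}\nu(x/\rho)^{3/4}$. If $\iota=1$, then $f$ contributes $-xAq/(2s)+o(x)$ by (9). If $\iota=0$, then $f_r(0)=y$ for all $r$, so $f$ contributes $O(x|\Theta(s-x)|)$. By (18), this is $o(\nu)\,x/\rho$ in $L^m$.

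Altogether,
$$\Big\|Y(x)+\frac{xAq}{2s}-\Delta M_s(x)\Big\|_m=o(1)\Big(1+\frac x\rho\Big)\Big(\iota\rho+\nu+\sup_{[s-h,s]}\|\xi\|_m\Big).$$
Insert this into (20). We have $|J_se^{-J_sx}|\le C\rho^{-1}e^{-cx/\rho}$. Also $J_s^{-1}Aq=\rho\sqrt s\,D^{-1}q$, because $D^{-1}q\in H$. This proves (19). ∎

We will use Lemma 8 twice in the following way. Let $s_1\ge1/3$ and $b\ge\iota\rho+\nu$, and suppose that the integral in (19) is $O(b)$ in $L^m$ for $s\ge s_1$. Then $\|\xi(s)\|_m\le Cb+\frac12\sup_{[s-h,s]}\|\xi\|_m$. Iterate this $\lfloor1/(12h)\rfloor$ times. Since the right side of (18) is $O(b/\rho)$, we obtain
$$\|\xi(s)\|_m\le Cb\qquad\text{for }s\ge s_1+1/12.\tag{21}$$

For the first application, (15) gives $\|\Delta M_s(x)\|_m\le CN^{-1/2}x^{\mu/2}$. As $N^{-1/2}\le\sqrt\rho$, we may take $b=\rho^{7/10}$. Hence
$$\|\xi(s)\|_m\le C\rho^{7/10}\qquad\text{for }s\ge5/12.\tag{22}$$

The variable $\Delta M_s(x)$ is not a martingale integral, because its argument depends on the noise being integrated. Estimate (22) allows us to freeze that argument at an earlier time. For $s\in[1/2,1]$ and $x\le h$, let $\vartheta=\Theta(s-2h)$ and
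$$g_x(v,\cdot)=\nabla f_v-\mathbf 1_{v>x}\nabla f_{v-x},\qquad\mathcal N_s(x)=\frac1N\sum_i\int_{s-2h}^sg_x(s-r,\vartheta+V_i(r))\,dW_i(r).$$
For a single Brownian motion $W$, let $\mathcal C_s(\theta;x,x')$ be the cross-covariance matrix of
$$f(\theta+W(s))-f(\theta+W(s-x))\quad\text{and}\quad f(\theta+W(s))-f(\theta+W(s-x')).$$

**Lemma 9:** Let $\bar x=\max(x,x')\le h$. Then $|\mathcal C_s|\le C\sqrt{\bar x}$, and
$$\|\Delta M_s(x)-\mathcal N_s(x)\|_2=o(\nu)(1+x/\rho),\tag{23}$$
$$\mathbb E\big|N\langle\mathcal N_s(x),\mathcal N_s(x')\rangle-\mathcal C_s(\vartheta;x,x')\big|=o(\sqrt\rho)(1+\bar x/\rho)^2,\tag{24}$$
where $\langle\cdot,\cdot\rangle$ denotes terminal quadratic covariation.

*Proof:* By (10) and (22), $\|\Theta(s-x)-\vartheta\|_4\le C(h/\rho)\rho^{7/10}=C\rho^{3/5}$. By (15), replacing $\Theta(s-x)$ with $\vartheta$ in $\Delta M_s(x)$ costs $O(N^{-1/2}\rho^{27/100})=o(\nu)$ in $L^2$.

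Since $\vartheta$ is known at time $s-2h$, the resulting variable is $\mathcal N_s(x)$ plus the integral over $r<s-2h$, evaluated at $\vartheta$. For $v\ge2x$, Lemma 1 and the heat equation give
$$|\nabla^ng_x(v,\cdot)|\le Cx\,w(v)^{-3-n}\chi_{w(v)}.\tag{25}$$
By Lemma 4 with $\ell_0=\sqrt h$, the supremum over $\mathcal K$ of the earlier integral has second moment at most $CN^{-1}x^2h^{-3/2-\omega}$. This is $o(\nu^2)(x/\rho)^2$, which proves (23).

Next put $\varphi_v=g_x(v,\cdot)\,g_{x'}(v,\cdot)^\top$. The definition of $\mathcal N_s$ and the Itô isometry give, respectively,
$$N\langle\mathcal N_s(x),\mathcal N_s(x')\rangle=\int_0^{2h}\frac1N\sum_i\varphi_v(\vartheta+V_i(s-v))\,dv,\qquad\mathcal C_s(\theta;x,x')=\int_0^sP_{s-v}\varphi_v(\theta)\,dv.$$
For $v\ge2\bar x$, (25) shows that $\varphi_v$ is $C\bar x^2w(v)^{-5}$ times a layer of width $w(v)$. For $v<2\bar x$, expand $\varphi_v$ into at most four products. Each is $C/\ell$ times a layer of width $\ell$, where $\ell$ is one of $w(v)$, $w(v-x)$, $w(v-x')$ with positive argument.

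A layer $\varphi$ satisfies $|P_r\varphi|\le C/\sqrt r$ by Lemma 1. Integration in $v$ now gives $|\mathcal C_s|\le C\sqrt{\bar x}$, with the range $v>2h$ contributing $O(\bar x^2h^{-3/2})$. On $v\le2h$, Lemma 6 bounds the expected absolute difference between the two integrals by $C(\delta\bar x^{1/2}+N^{-1/2}\bar x^{1/4-\omega})$. Each of these errors has the size allowed in (24). ∎

Lemma 9 implies $\|\Delta M_s(x)\|_2\le C\nu(1+x/\rho)$ for $s\ge1/2$. So (21) holds with $m=2$, $s_1=1/2$ and $b=\iota\rho+\nu$. Returning to (19) at $s=1$, we conclude that, in $L^2$,
$$\xi(1)=-\frac\rho2D^{-1}q+\Xi+o(\iota\rho+\nu),\qquad\Xi=\int_0^hJ_1e^{-J_1x}\mathcal N_1(x)\,dx.\tag{26}$$
By the stochastic Fubini theorem, $\Xi$ is the terminal value of a centered continuous martingale.

## V. The Decay of Frustration

It remains to compute $\mathcal C_1$. Let $S(u)=1/(1+e^{-u})$. The Fourier transform of $S'$ is $\pi u/\sinh\pi u$, so Plancherel's theorem gives
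$$\Upsilon(x):=\int_{\mathbb R}\mathbb E\big[S(\sigma u+\sigma\sqrt{2x}\,G_1)-S(\sigma u)\big]^2du=\frac{2\pi}\sigma\int_0^\infty\frac{1-e^{-\sigma^2u^2x}}{\sinh^2\pi u}\,du\le C\sqrt x.\tag{27}$$

**Lemma 10:** If $\theta=\Pi q+o(1)$ and $\bar x\le h$, then
$$\mathcal C_1(\theta;x,x')=\tfrac12\big[\Upsilon(x)+\Upsilon(x')-\Upsilon(|x-x'|)\big]A+o(w(\bar x)).$$

*Proof:* Put $\ell=w(\bar x)$, which tends to zero, and $z=\theta+W(1-\bar x)$. Let $\ell Q$ be the largest displacement of $W$ from $W(1-\bar x)$ during $[1-\bar x,1]$. Then $Q$ is independent of $z$ and has bounded exponential moments. The two increments of $f$ have means $O(\bar x)$, so it suffices to compute their expected product.

Let $\beta,\gamma$ be the two leading coordinates of $z$. Let $d$ be the gap between its first and third coordinates in decreasing order, with $d=\infty$ if $B=2$. During $[1-\bar x,1]$, the value of $f$ along the path is within $Ce^{2Q-d/\ell}$ of that of
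$$z'\mapsto e_\gamma+S(\sigma(z'_\beta-z'_\gamma))(e_\beta-e_\gamma).$$
Since $\mathbb P(d\le u)\le Cu^2$, replacing $f$ by this function costs $O(\ell^2)$. Thus
$$\mathcal C_1=\sum_{\beta<\gamma}(e_\beta-e_\gamma)(e_\beta-e_\gamma)^\top\int\varrho_{\beta\gamma}(u)\,j(u)\,du+O(\ell^2).$$
Here $\varrho_{\beta\gamma}$ is the density of $z_\beta-z_\gamma$ on the event that $\beta$ and $\gamma$ lead. The function $j(u)$ is the expected product of the corresponding increments of $S(\sigma\,\cdot)$ along a Brownian motion of variance $2$ started at $u$.

We have $|j(u)|\le Ce^{-|u|/\ell}$. The density $\varrho_{\beta\gamma}$ is bounded, and by (6) it equals $-A_{\beta\gamma}+o(1)$ for $u=o(1)$. Hence $\mathcal C_1=A\int j+o(\ell)$. Brownian motion preserves Lebesgue measure, so polarization gives $2\int j=\Upsilon(x)+\Upsilon(x')-\Upsilon(|x-x'|)$. ∎

We can now prove the main result.

**Theorem 1:** For any $B\ge2$ and any positive strengths $y$, along every sequence satisfying (4),
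$$\mathbb ER(t)=\frac{1+o(1)}{B-1}\Big[\frac{N\eta^2}{4t}\sum_\beta y_\beta q_\beta^2+\Big(\frac{\eta^2}t\Big)^{1/4}\sum_{k=1}^{B-1}\sqrt{\kappa_k}\,\Psi(a_k)\Big].$$

*Proof:* Let $\psi$ be the digamma function, so that $\Psi(a)=a^2\psi'(a)-\frac12$. Binet's formula [14, §12.32] states that
$$\psi(a)=\log a-\frac1{2a}-2\int_0^\infty\frac{u\,du}{(1+u^2)(e^{2\pi au}-1)}.$$
Differentiating in $a$ and rescaling $u$ gives
$$\frac{\Psi(a)}a=1+\pi\int_0^\infty\frac{u^2\,du}{(u^2+a^2)\sinh^2\pi u}.\tag{28}$$
Together with (7), this shows that $\max(\frac12,a)\le\Psi(a)\le\frac12+a$. Since $a_k^2=\kappa_k/(\rho\sigma^2)$, we have
$$v_k=\frac{\kappa_k}\sigma\,\frac{\Psi(a_k)}{a_k}\asymp w(\rho),\qquad\widehat R\asymp\iota N\rho^2+w(\rho).$$

Let $\zeta_\beta=(N_\beta-Np_\beta(1))/\sqrt N$ be the sampling error. By (26), in $L^2$,
$$\frac{(N_\beta-Ny_\beta)_\beta}{\sqrt N}=-\frac{\rho\sqrt N}2D^{-1}q+\sqrt N\,\Xi+\zeta+o\big(\widehat R^{1/2}\big).\tag{29}$$
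We compute the two random terms in the coordinates $\Xi_k=b_k^\top D\Xi$ and $\zeta_k=b_k^\top D\zeta$. Note that $b_k^\top DADb_l=\kappa_k\mathbf 1_{k=l}$.

In coordinate $k$, the kernel in (26) is the density of an exponential variable $\tau_k$ of rate $\kappa_k/\rho$. The absolute difference of two independent copies of $\tau_k$ has the same law as $\tau_k$. Integrate (24) and Lemma 10 against these kernels. Truncation at $h$ has an exponentially small effect, so in $L^1$,
$$N\langle\Xi_k,\Xi_l\rangle=\mathbf 1_{k=l}\,\frac{\kappa_k}2\,\mathbb E\Upsilon(\tau_k)+o(w(\rho))=\mathbf 1_{k=l}\Big(v_k-\frac{\kappa_k}\sigma\Big)+o(w(\rho)).\tag{30}$$
The last step uses (27), (28) and $\mathbb E(1-e^{-\sigma^2u^2\tau_k})=u^2/(u^2+a_k^2)$.

Given the score paths, $\zeta$ is centered, with covariance
$$\frac1N\sum_i\big(\operatorname{diag}X_i-X_iX_i^\top\big)=\frac1{\sigma N}\sum_i\nabla f(\Theta(1)+V_i(1)).$$
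The function $\nabla f$ is $C$ times a layer of width $1/\sigma$. By Lemmas 6 and 7 and by (9), this covariance equals, in $L^1$,
$$\frac{A+o(1)}\sigma+O\big(N^{-1/2}\sigma^{-1/2+\omega}\big)=\frac A\sigma+o(w(\rho)).\tag{31}$$
So $\zeta$ adds $\kappa_k/\sigma$ to the variance in coordinate $k$, for a total of $v_k$. The three leading terms of (29) are orthogonal in $L^2$, and the squared $D$-norm of its left side is $(B-1)R(t)$. The theorem follows. ∎

For fixed $\eta$ we have $a_k\to0$ and $\Psi(a_k)\to\frac12$. This gives the law announced in the introduction.

**Corollary 1.1:** For fixed $\eta>0$ and $1\ll t\ll N^2$,
$$\mathbb ER(t)\sim\frac{\sum_\beta y_\beta q_\beta^2}{4(B-1)}\cdot\frac{N\eta^2}t+\frac{\sum_k\sqrt{\kappa_k}}{2(B-1)}\Big(\frac{\eta^2}t\Big)^{1/4}.\tag{32}$$
Thus *identical nodes follow a $t^{-1/4}$ law throughout this range, while unequal nodes pass from $t^{-1}$ to $t^{-1/4}$ at $t\asymp N^{4/3}$.*

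**Corollary 1.2:** Let the nodes be identical. Let $c_*$ be the minimum of $a^{-1/3}\Psi(a)$ over $a>0$, attained at $a_*$; numerically, $c_*\approx0.90$ and $a_*\approx0.34$. Along every sequence satisfying (4),
$$\mathbb ER(t)\ge(c_*+o(1))\,(\kappa^2/t)^{1/3}.$$
If $1\ll t\ll N^{3/2}$, equality holds for $\eta=(\kappa/a_*^2)^{1/3}\,t^{-1/6}$.

*Proof:* With $a^2=\kappa/(\eta^3\sqrt t)$, formula (8) becomes $\widehat R=(\kappa^2/t)^{1/3}a^{-1/3}\Psi(a)$. The minimum exists because $\Psi(a)\ge\max(\frac12,a)$. The stated $\eta$ satisfies (4) when $1\ll t\ll N^{3/2}$. ∎

**Corollary 1.3:** Suppose that the users play $X_i=\Lambda(\lambda U_i)$, where the learning rate $\lambda$ is constant in time but may depend on $(N,\eta,t)$. If $(N,\eta\sqrt\lambda,\lambda t)$ satisfies (4), then Theorem 1 holds with $a_k/\lambda$ in place of $a_k$. In particular, *no such learning rate asymptotically improves on the right side of (32).*

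*Proof:* The process $\lambda U(\cdot/\lambda)$ solves (2) with noise $\eta\sqrt\lambda$. Apply Theorem 1 to it at time $\lambda t$, and use $\Psi\ge\frac12$. ∎

The representation (29) also determines the distribution of the loads.

**Theorem 2:** Under (4), the characteristic functions of the two vectors
$$\frac{(N_\beta-Ny_\beta)_\beta}{(N\widehat R)^{1/2}}\qquad\text{and}\qquad\widehat R^{-1/2}\Big(-\frac{\rho\sqrt N}2D^{-1}q+\sum_k\sqrt{v_k}\,G_kb_k\Big)$$
differ by $o(1)$ at every point. For identical nodes, $(B-1)R(t)/\widehat R$ therefore converges in law to a chi-square variable with $B-1$ degrees of freedom.

*Proof:* It suffices to consider subsequences along which the mean and covariance of the second vector converge. By (30), the terminal bracket of $(N/\widehat R)^{1/2}\Xi$ then converges in probability to a constant matrix, after passing to a further subsequence. The Dambis–Dubins–Schwarz theorem, applied to each linear combination, gives a Gaussian limit.

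Given the score paths, $\zeta/\widehat R^{1/2}$ is a sum of independent centered vectors of size $O((N\widehat R)^{-1/2})=o(1)$. By (31), its conditional characteristic function converges in probability to that of a fixed Gaussian law. The two limits are therefore independent, and (29) completes the proof. ∎

**Corollary 2.1:** Under (4), the probability that the users' choices at time $t$ form a Nash equilibrium tends to zero.

*Proof:* At an equilibrium, $N_\beta y_\gamma\le y_\beta(N_\gamma+1)$ for all $\beta,\gamma$. Summing over $\gamma$ gives $N_\beta-Ny_\beta\le By_\beta$. These differences sum to zero, so $R=O(1/N)=o(\widehat R)$. Every subsequential limit in Theorem 2 is Gaussian with a nonzero second moment, so it has no atom at the origin. ∎

## VI. Conclusions and Future Work

Noise separates identical users, and it also keeps unsettling them. Theorem 1 accounts for both effects. With identical nodes and $\eta\ll t^{-1/6}$, frustration comes mostly from users who still randomize, and more noise reduces it. For $\eta\gg t^{-1/6}$, it comes mostly from users who play almost pure strategies but have recently changed node, and more noise increases it.

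Our results concern the continuous-time model with constant, independent noise and unbiased initial scores. The optimality statements are proved only within (4).

A deviation from a balanced allocation costs order $1/N$, so the estimate of [1] suggests that individual users start to lock into their nodes at $t\asymp\eta^2N^2$. For bounded noise our range ends exactly there, as the private drifts $\varepsilon_i$ in (10) cease to be small. We expect them to empty the boundaries between nodes from then on, with complete lock-in after a further logarithmic factor. We have not proved this.
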